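# Transfer entropy minus backward transfer entropy: A trade-off between dissipation and memory in stationary hidden Markov models

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The transfer entropy rate $T$ between two time series and the backward transfer entropy rate $B$, obtained by playing them in reverse, coincide in equilibrium. We ask how much dissipation is needed to make them differ when the series give only a partial view of a larger system. For signals emitted by a stationary Markov chain with $N$ hidden states, all even under time reversal, the rates computed from entire histories obey $(T-B)^2\le\sigma\ln(4q)\ln(16N)$. Here $\sigma$ is the entropy production per step and $q$ is the number of values of the receiving signal. No mixing assumption is needed. Conversely, whenever $N$ exceeds a fixed power of $q$, we construct chains whose gap $T-B$ reaches this bound, or the trivial bound $\ln q$ if that is smaller, within a universal factor. In particular, two binary signals can keep a fixed gap at arbitrarily small dissipation, and the number of hidden states required is exponential in $1/\sigma$. The same law governs how fast a gambler who knows the past can win against a bookmaker who knows the future.

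## Introduction

The transfer entropy (TE) measures how much the past of one time series helps to predict another [1]. Ito introduced the backward transfer entropy (BTE), which is TE evaluated on the reversed series [2]. In both of his physical interpretations, the central quantity is the difference between TE and BTE. It bounds the entropy reduction of a subsystem, and it bounds the gain of a gambler whose bookmaker sees the future. Its thermodynamic role was later extended to non-bipartite diffusions [3]. Similar differences are used to infer the direction of an interaction from data [4,5].

In equilibrium this difference vanishes, so a nonzero value must be paid for by dissipation. When the two observed variables form a stationary bipartite Markov process, the difference reduces to the information flow, or learning rate [2,6]. Several inequalities then bound its square by the entropy production times a kinetic or Fisher-information coefficient [7–9]. These results use the fact that the learning rate is linear in the probability currents of a fully observed system.

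Measured signals, however, are rarely Markovian. With hidden variables, TE and BTE are nonlinear functionals of arbitrarily long histories, and neither these inequalities nor the uncertainty relations for currents [10,11] apply directly. Hidden dissipation can be bounded by the relative entropy between a record and its reversal [12], and more tightly by optimizing over hidden models [13]. Recent work also relates entropy production to forward and backward latent summaries [14], and to the memory time of a tracking network [15]. On the other hand, a time-asymmetric process can have zero relative entropy rate from its reversal [16]. None of these results determines what a given gap between TE and BTE costs.

In this article, we determine that cost up to a universal factor, for stationary chains whose number of states exceeds a fixed power of the alphabet size. The least entropy production is proportional to the square of the gap and inversely proportional to the hidden memory, measured by the logarithm of the number of states. We prove a general inequality with explicit constants, and then show with an exactly solvable model that its dependence on each parameter is correct.

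## Results

**Setting.** Let $S_t$ be a stationary Markov chain on $N$ states, with stationary distribution $\pi>0$ and flux $F(s,s'):=p(S_t=s,S_{t+1}=s')$. The states are even under time reversal, so the entropy production per step is

$$
\sigma:=\sum_{s,s'}F(s,s')\ln\frac{F(s,s')}{F(s',s)}. \tag{1}
$$

We observe a finite-valued pair $Z_t=(X_t,Y_t)$, obtained from $S_t$ through a fixed memoryless channel. This includes the case where $Z_t$ is a function of $S_t$. The signal $Y_t$ takes at most $q$ values, while the alphabet of $X_t$ may have any finite size. We write $Z_a^b=(Z_a,\dots,Z_b)$, which is empty if $b<a$.

**Transfer entropy and backward transfer entropy.** For an integer delay $d\ge0$, the sums of TE and BTE over $n$ steps are

$$
\mathcal T_n:=\sum_{t=1}^n I(X_1^{t-d};Y_t\mid Y_1^{t-1}),\qquad
\mathcal B_n:=\sum_{t=1}^n I(X_{t+d}^{n};Y_t\mid Y_{t+1}^{n}). \tag{2}
$$

The usual TE has $d=1$, and $d=0$ gives the directed information. By stationarity, the rates $T:=\lim\mathcal T_n/n$ and $B:=\lim\mathcal B_n/n$ exist. Both lie in $[0,\ln q]$.

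The chain rule for $H(Y_1^n)$ can be applied in either direction of time, and hence

$$
\mathcal T_n-\mathcal B_n=\sum_{t=1}^n\Big[H(Y_t\mid Y_{t+1}^n,X_{t+d}^n)-H(Y_t\mid Y_1^{t-1},X_1^{t-d})\Big]. \tag{3}
$$

For a Markov pair and $d=1$, this is the difference that appears in the generalized second law of Ref. [2].

**Dissipation and hidden memory.** Our first result is the following inequality (see Method and Supplementary note 1). *For every model in the above setting, every $n\ge2$ and every $d\ge0$,*

$$
|\mathcal T_n-\mathcal B_n|\le(n-1)\sqrt{\sigma M\ln(4q)},\qquad
M:=\min\{\ln(16N),\;H_\pi+2\Delta_\pi+4\}, \tag{4}
$$

*where $H_\pi$ and $\Delta_\pi$ are the mean and the standard deviation of $-\ln\pi(S_t)$. In particular,*

$$
(T-B)^2\le\sigma\,\ln(4q)\,\ln(16N). \tag{5}
$$

The bound does not involve the delay, the alphabet of $X$, the mixing time or the smallest transition probability. It holds arbitrarily far from equilibrium. For a large system with $\Delta_\pi\ll H_\pi$, the memory $M$ is essentially its Shannon entropy.

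**Slowly changing signals.** The bound improves if $Y$ rarely changes. Suppose that $Y_t$ is a function of $S_t$ and that, for some $0<\varepsilon\le1$ and every state $s$,

$$
p(Y_{t+1}\ne Y_t\mid S_t=s)\le\varepsilon,\qquad p(Y_{t-1}\ne Y_t\mid S_t=s)\le\varepsilon. \tag{6}
$$

*Under this assumption, for every $d\ge1$,*

$$
|T-B|\le\min\Big\{2\varepsilon\ln(8q),\;\sqrt{8\,\sigma\varepsilon\,\ln(8q)\,\ln(16N)}\Big\}. \tag{7}
$$

The proof is in Supplementary note 2.

This form survives the continuous-time limit. Consider a jump process with entropy production rate $\dot\sigma$, in which $Y$ changes at rate at most $\nu$ from every state, in both directions of time. Sampling at interval $\Delta t$ gives $\varepsilon\le\nu\Delta t$, and $\sigma\le\dot\sigma\Delta t$ by data processing. The gap per unit time is therefore at most $\sqrt{8\dot\sigma\nu\ln(8q)\ln(16N)}$ for every $\Delta t$.

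**Attaining the bound.** One might expect the factor $\ln N$ to be an artifact of the proof. Our second result shows that it is necessary.

*There are universal constants $c_0,C_0>0$ with the following property. For all $q\ge2$, $N\ge q^{C_0}$, $\sigma_0>0$ and $0<\varepsilon\le1$, there is an irreducible chain with at most $N$ states and $\sigma\le\sigma_0$, together with two $q$-valued functions $X,Y$ of its state, such that (6) holds and, for $d=1$,*

$$
T-B\ge c_0\min\Big\{\varepsilon\ln q,\;\sqrt{\sigma_0\,\varepsilon\,\ln q\,\ln N}\Big\}. \tag{8}
$$

In this range of parameters, Eqs. (7) and (8) determine the largest gap among all models that satisfy (6), have at most $N$ states and have $\sigma\le\sigma_0$:

$$
\sup|T-B|\;\asymp\;\min\Big\{\varepsilon\ln q,\;\sqrt{\sigma_0\,\varepsilon\,\ln q\,\ln N}\Big\}. \tag{9}
$$

Here $\asymp$ means equality up to universal factors, and $\varepsilon=1$ puts no restriction on how often $Y$ changes. Equivalently, the least entropy production that sustains a gap $g\le c_0\varepsilon\ln q$ is of order $g^2/(\varepsilon\ln q\ln N)$.

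The model behind Eq. (8) is a maze with two rooms. A random walker carries a hidden tape of $k$ random symbols. In the first room the walker displays cells of the tape through $X$, and in the second room through $Y$. Two doors connect the rooms. One keeps the tape, and the other replaces it by a fresh one. A bias $\delta\in(0,1)$ favors the cycle

$$
X\text{-room}\;\to\;\text{keep}\;\to\;Y\text{-room}\;\to\;\text{erase}\;\to\;X\text{-room},
$$

and all other moves obey detailed balance. A symbol thus tends to appear in $X$ before it appears in $Y$. In Supplementary note 3 we obtain the exact expressions

$$
\sigma=\frac{8\varepsilon\delta}{W}\ln\frac{1+\delta}{1-\delta},\qquad
T-B=\frac{4\kappa\delta}{W}\sum_{i=1}^k\frac{p_i^2}{1-\frac12(1-\delta^2)(1-p_i)}. \tag{10}
$$

Here $W\asymp k$ is twice the number of edges of the maze, and $\kappa\ge(\varepsilon\ln q)/17$ depends only on $\varepsilon$ and $q$. The number $p_i$ is the probability that cell $i$ is displayed during one visit to a room. It is bounded below by a universal constant because the rooms are three-dimensional.

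Each passage through a door therefore orients of order $k$ symbols in time, at a cost that does not grow with $k$. Taking $q=2$, $\delta=1/2$, $\varepsilon=1$ and $k\to\infty$ gives two binary signals whose gap stays above a positive constant while $\sigma\to0$.

**Gambling with side information.** Let $Y_t$ be the winner of the $t$-th horse race, and let $X_t$ be side information [17,18]. The gambler distributes all wealth according to fractions $f_t(y\mid Z_1^{t-1})$. Following the idea of Ref. [2], the bookmaker sees the future and sets the odds by $1/o_t(y)=p(Y_t=y\mid Z_{t+1}^n)$. Gibbs' inequality and Eqs. (3) and (4), with $d=1$, give

$$
\sum_{t=1}^n\langle\ln(f_to_t)\rangle\le\mathcal T_n-\mathcal B_n\le(n-1)\sqrt{\sigma\ln(4q)\ln(16N)}. \tag{11}
$$

The first inequality is an equality for proportional betting. Hence Eq. (9) is also the largest growth rate that knowledge of the past can achieve against knowledge of the future. In the maze, a gambler betting on two horses wins at a fixed exponential rate, although the machine that generates the races can dissipate arbitrarily little per race.

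**Causality.** The time-reversed Granger test compares the net directed influence in a record with that in its reversal [4,5]. Its nonparametric counterpart is

$$
(T_{X\to Y}-T_{Y\to X})-(B_{X\to Y}-B_{Y\to X}).
$$

For two $q$-valued signals, applying Eq. (5) twice bounds its absolute value by $2\sqrt{\sigma\ln(4q)\ln(16N)}$. In the maze it equals twice the gap in Eq. (10), up to $O(1/k)$. A clear verdict of this test can therefore come from a system with arbitrarily small entropy production.

If $\sigma$ is known independently, the same data detect hidden states. For $\sigma>0$, Eq. (5) gives

$$
N\ge\frac1{16}\exp\left[\frac{(T-B)^2}{\sigma\ln(4q)}\right]. \tag{12}
$$

By Eq. (8), the exponential dependence on $1/\sigma$ cannot be improved.

## Discussion

For a fully observed Markov pair with fixed alphabets, $N$ is fixed, and a gap between TE and BTE certifies a definite amount of dissipation. Hidden variables remove this guarantee, but only slowly. Within the law (9), halving the dissipation at a fixed gap requires doubling the number of hidden bits.

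Two features of Eq. (5) deserve emphasis. First, the memory enters through its size and not through its lifetime. Slow hidden modes can make the history relevant to prediction arbitrarily long, but at fixed $N$ they cannot push the gap beyond Eq. (5). Second, the bound on the squared gap is linear in $\ln N$. A direct estimate by the variance of a stochastic entropy, which can be of order $\ln^2N$ [19], would give the square. The two extremes $\ln^2q$ and $\ln^2N$ are replaced by their geometric mean.

The results have limits. We assume a stationary state and even variables, and the rates use entire histories. The matching construction is for $d=1$ and $N\ge q^{C_0}$, and it allows $X$ and $Y$ to change simultaneously. Finally, we have not found the best universal prefactor on the right-hand side of Eq. (5). Supplementary note 4 shows that it lies between $1/4$ and $1$.

## Method

**The outline of the derivation of inequalities (4) and (7).** We connect the chain to its time reversal by a family of chains with the same stationary distribution. This is the continuous time reversal that Dechant and Sasa used for currents [11]. The derivative of the conditional entropies along the family is a sum of responses $\gamma(u,t)$ of the surprisal at time $t$ to a perturbation at time $u$.

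The squares of these responses are controlled by the variance of one surprisal, which is at most of order $\ln^2q$. This alone gives a bound that diverges with the length of the history. The key observation is that the tail sums of $\gamma$ are also responses of a single random variable. This variable is the total loss of predictive power caused by discarding all observations before a given time. Its variance is at most of order $\ln^2N$, which is a fluctuation version of the fact that past and future communicate only through the hidden state [20]. A discrete form of the classical inequality $f(0)^2\le2\|f\|_2\|f'\|_2$ on the half-line combines the two estimates.

**The outline of the derivation of inequality (8).** We label the maze so that the observations reveal every move of the walker. The entropy of the next value of $Y$ then depends on the direction of time only through the probability that the next cell is still unread. This probability obeys a linear equation. The use of a three-dimensional walk that uncovers new symbols at a constant rate is borrowed from lamplighter walks and random walks in random scenery [21,22].

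## Supplementary Information

**Supplementary note 1 | Detailed derivation of inequality (4).**

We may assume $\sigma<\infty$. We write $\langle U\rangle$ for the mean, $\|U\|=\langle U^2\rangle^{1/2}$, and $\operatorname{sd}(U)$ for the standard deviation.

*A variance bound.* For $\lambda>0$ and $D\ge0$,

$$
\langle e^{-\lambda U}\rangle\le1,\quad\langle e^{\lambda U}\rangle\le e^{\lambda D}
\quad\Longrightarrow\quad
\operatorname{sd}(U)\le\|U-D/2\|\le\frac D2+\frac{\ln2}{\lambda}. \tag{S1}
$$

Indeed, $x\mapsto\cosh\sqrt x$ is convex, so Jensen's inequality gives

$$
\cosh(\lambda\|U-D/2\|)\le\langle\cosh\lambda(U-D/2)\rangle\le e^{\lambda D/2}.
$$

The claim follows from $\cosh x\ge e^x/2$.

*Interpolation.* Let $F^{\mathsf T}$ be the transpose of $F$. For $-1\le\theta\le1$, put

$$
J:=\tfrac12(F-F^{\mathsf T}),\qquad F_\theta:=\tfrac12(F+F^{\mathsf T})+\theta J.
$$

All row sums and column sums of $J$ vanish. Thus $F_\theta$ is the flux of a stationary chain with distribution $\pi$, which we observe through the original channel. The value $\theta=1$ gives the original process and $\theta=-1$ its reversal. Because $\sigma<\infty$, the support of $F_\theta$ does not depend on $\theta$, and the quantities below are smooth in $\theta$.

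From now on, probabilities and averages refer to the process with parameter $\theta$. For $1\le u<n$, define the score and its variance by

$$
\eta_u:=\frac{J(S_u,S_{u+1})}{F_\theta(S_u,S_{u+1})},\qquad
\mathcal I_\theta:=\langle\eta_u^2\rangle=\sum\frac{J^2}{F_\theta},
$$

where the sum runs over the support of $F$. Direct integration gives

$$
\int_{-1}^1\mathcal I_\theta\,d\theta=\sum J\ln\frac{F}{F^{\mathsf T}}=\sigma. \tag{S2}
$$

The vanishing row sums and column sums give, respectively,

$$
\langle\eta_u\mid S_1^u,Z_1^u\rangle=0,\qquad
\langle\eta_u\mid S_{u+1}^n,Z_{u+1}^n\rangle=0. \tag{S3}
$$

In particular, the scores are centered and mutually orthogonal. By Bessel's inequality, every random variable $U$ satisfies

$$
\sum_u\langle\eta_uU\rangle^2\le\mathcal I_\theta\operatorname{sd}(U)^2. \tag{S4}
$$

*The responses.* For $1\le v\le t\le n$, let

$$
\ell_t^v:=-\ln p(Y_t\mid Y_v^{t-1},X_v^{t-d}),\qquad
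\ell_t:=\ell_t^1,\qquad
\Phi(\theta):=\sum_{t=1}^n\langle\ell_t\rangle.
$$

By Eq. (3), $\mathcal T_n-\mathcal B_n=\Phi(-1)-\Phi(1)$.

The logarithmic derivative of the path probability is $\sum_u\eta_u$. Normalization of the conditional probabilities gives $\langle\partial_\theta\ell_t\rangle=0$. The first identity in (S3) gives $\langle\eta_u\ell_t\rangle=0$ for $u\ge t$. Hence

$$
\Phi'(\theta)=\sum_{u=1}^{n-1}\Gamma(u,u+1),\qquad
\Gamma(u,v):=\sum_{t=v}^n\gamma(u,t),\qquad
\gamma(u,t):=\langle\eta_u\ell_t\rangle. \tag{S5}
$$

Now define the loss caused by discarding the observations before time $v$,

$$
A_v:=\sum_{t=v}^n(\ell_t^v-\ell_t).
$$

Each $\ell_t^v$ is a function of $Z_v^n$. The second identity in (S3) therefore gives

$$
\Gamma(u,v)=-\langle\eta_uA_v\rangle\qquad(u<v). \tag{S6}
$$

*The fluctuations of $\ell_t$ and $A_v$.* We have $\langle e^{-\ell_t}\rangle\le1$ and $\langle e^{\ell_t}\rangle\le q$. By (S1),

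$$
2\operatorname{sd}(\ell_t)\le\ln(4q). \tag{S7}
$$

For $A_v$, we claim that

$$
\langle e^{-A_v}\rangle\le1,\qquad\langle\pi(S_v)\,e^{A_v}\rangle\le1. \tag{S8}
$$

For the first inequality, write $e^{-A_v}=\prod_{t=v}^ne^{\ell_t-\ell_t^v}$. Given $(Y_1^{t-1},X_1^{t-d})$, all factors before the $t$-th are fixed. The $t$-th factor has conditional mean at most $\sum_yp(y\mid Y_v^{t-1},X_v^{t-d})=1$. Removing the factors one at a time, starting from $t=n$, proves the inequality.

For the second inequality, order the coordinates of $Z_v^n$ by placing $Y_t$ at position $t$ and $X_t$ at position $t+d-\frac12$. The coordinates that precede $Y_t$ are exactly $Y_v^{t-1}$ and $X_v^{t-d}$. In the chain rule for $p(Z_v^n)$ in this order, the factor belonging to $Y_t$ is therefore $e^{-\ell_t^v}$.

Replace each such factor by $e^{-\ell_t}$, keep the factors belonging to the $X_t$, and call the product $Q(Z_v^n\mid Z_1^{v-1})$. Conditional probabilities given null events are set to zero. For fixed $Z_1^{v-1}$, each factor of $Q$ is a subprobability for one coordinate given the preceding ones. So $Q$ has total mass at most one. By construction,

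$$
\pi(S_v)\,e^{A_v}
=\frac{\pi(S_v)\,Q(Z_v^n\mid Z_1^{v-1})}{p(Z_v^n)}
\le\frac{Q(Z_v^n\mid Z_1^{v-1})}{p(Z_v^n\mid S_v)}.
$$

Given $(S_v,Z_1^{v-1})$, the law of $Z_v^n$ is $p(\,\cdot\mid S_v)$. The last ratio thus has conditional mean at most one, which proves (S8).

Since $\langle1/\pi(S_v)\rangle=N$, Eq. (S8) and the Cauchy–Schwarz inequality give $\langle e^{-A_v/2}\rangle\le1$ and $\langle e^{A_v/2}\rangle\le\sqrt N$. Equation (S1) with $\lambda=1/2$ and $D=\ln N$ yields $2\operatorname{sd}(A_v)\le\ln(16N)$.

Alternatively, put $\psi:=-\ln\pi(S_v)$ and $\xi:=\max\{0,-A_v,A_v-\psi\}$. Then $|A_v-\psi/2|\le\psi/2+\xi$. By (S8) and Markov's inequality, $p(\xi>x)\le\min\{1,2e^{-x}\}$ for $x\ge0$. Consequently $\|\xi\|^2\le\ln^22+2\ln2+2<4$, and

$$
2\operatorname{sd}(A_v)\le2\|A_v-\psi/2\|+\operatorname{sd}(\psi)
\le\|\psi\|+4+\Delta_\pi\le H_\pi+2\Delta_\pi+4.
$$

Together, the two estimates give

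$$
2\operatorname{sd}(A_v)\le M. \tag{S9}
$$

*Combining the estimates.* We have $\Gamma(u,v+1)=\Gamma(u,v)-\gamma(u,v)$ and $\Gamma(u,n+1)=0$. For $u<r\le n+1$, telescoping gives

$$
\Gamma(u,r)^2=\sum_{v=r}^n\big[\Gamma(u,v)^2-\Gamma(u,v+1)^2\big]
\le2\sum_{v=r}^n\gamma(u,v)\Gamma(u,v). \tag{S10}
$$

Take $r=u+1$ and sum over $u$. For each $v$, apply the Cauchy–Schwarz inequality to the sum over $u$, followed by (S4), (S6), (S7) and (S9):

$$
\begin{aligned}
\sum_{u=1}^{n-1}\Gamma(u,u+1)^2
&\le2\sum_{v=2}^n\Big(\sum_{u<v}\gamma(u,v)^2\Big)^{1/2}\Big(\sum_{u<v}\Gamma(u,v)^2\Big)^{1/2}\\
&\le2\,\mathcal I_\theta\sum_{v=2}^n\operatorname{sd}(\ell_v)\operatorname{sd}(A_v)
\le\frac{n-1}{2}\,\mathcal I_\theta\,M\ln(4q).
\end{aligned}
$$

By (S5), it follows that $\Phi'(\theta)^2\le\frac12(n-1)^2\,\mathcal I_\theta M\ln(4q)$. Finally, (S2) gives

$$
(\mathcal T_n-\mathcal B_n)^2\le2\int_{-1}^1\Phi'(\theta)^2\,d\theta\le(n-1)^2\,\sigma M\ln(4q).
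$$

This is Eq. (4). Dividing by $n^2$ and letting $n\to\infty$ gives Eq. (5).

**Supplementary note 2 | Detailed derivation of inequality (7).**

For $\varepsilon>1/2$, Eq. (7) follows from Eq. (5) and $|T-B|\le\ln q$. Let $\varepsilon\le1/2$. Since $Y$ is a function of the state, we may assume $q\le N$. Then $\Lambda:=\ln(8q)\le\ln(16N)$. We keep the notation of note 1.

Each $F_\theta$ is a mixture of $F$ and $F^{\mathsf T}$. By (6), $Y$ changes with probability at most $\varepsilon$ from every state, for every $\theta$. Because $d\ge1$, the same bound holds conditionally on $(Y_1^{t-1},X_1^{t-d})$. For $t\ge2$, put

$$
j_t:=\mathbf 1\{Y_t\ne Y_{t-1}\},\qquad\tilde\ell_t:=\ell_t-j_t\ln(1/\varepsilon)\ge0.
$$

If $j_t=0$, then $\tilde\ell_t\le-\ln(1-\varepsilon)\le\varepsilon\ln4$.

To treat $j_t=1$, consider the numbers $r_y:=p(y\mid Y_1^{t-1},X_1^{t-d})/\varepsilon$ for $y\ne Y_{t-1}$. They sum to at most one, so they can be completed to a probability vector with $q$ entries. Applying (S1) to the surprisal of this vector gives $\sum_yr_y\ln^2r_y\le\ln^2(2q)$. Hence $\langle j_t\tilde\ell_t^{\,2}\rangle\le\varepsilon\ln^2(2q)$.

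Let $\phi_t:=\langle\tilde\ell_t\mid S_1^{t-1}\rangle$. The conditional Cauchy–Schwarz inequality gives

$$
0\le\phi_t\le\sqrt{\varepsilon\,\langle j_t\tilde\ell_t^{\,2}\mid S_1^{t-1}\rangle}+\varepsilon\ln4.
$$

We conclude that

$$
\|\tilde\ell_t\|\le\sqrt\varepsilon\,\Lambda,\qquad\|\phi_t\|\le\varepsilon\Lambda. \tag{S11}
$$

The averages $\langle j_t\rangle$ and $\langle\ell_1\rangle$ do not depend on $\theta$, and $0\le\langle\tilde\ell_t\rangle\le\varepsilon\Lambda$. Thus $|T-B|\le\varepsilon\Lambda$, whether or not $\sigma$ is finite. This proves the first bound in Eq. (7).

For the second bound, assume $\sigma<\infty$. We have $\langle\eta_uj_t\rangle=0$ for all $u<t$. For $u\le t-2$ this follows from (S3). For $u=t-1$ it holds because $J$ is antisymmetric and $j_t$ is symmetric in the two states. Therefore $\gamma(u,t)=\langle\eta_u\tilde\ell_t\rangle$, which equals $\langle\eta_u\phi_t\rangle$ when $u\le t-2$. By (S4) and (S11),

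$$
|\gamma(t-1,t)|\le\sqrt{\mathcal I_\theta\,\varepsilon}\;\Lambda,\qquad
\sum_{u\le t-2}\gamma(u,t)^2\le\mathcal I_\theta\,\varepsilon^2\Lambda^2.
$$

Repeating the last step of note 1, now with $r=u+2$ in (S10), gives

$$
\sum_{u=1}^{n-1}\Gamma(u,u+2)^2\le(n-1)\,\mathcal I_\theta\,\varepsilon\Lambda\ln(16N).
$$

Since $\Phi'=\sum_u[\gamma(u,u+1)+\Gamma(u,u+2)]$ and $\Lambda\le\ln(16N)$, we obtain

$$
|\Phi'(\theta)|\le2(n-1)\sqrt{\mathcal I_\theta\,\varepsilon\Lambda\ln(16N)}.
$$

Integrating as before gives $(\mathcal T_n-\mathcal B_n)^2\le8(n-1)^2\sigma\varepsilon\Lambda\ln(16N)$, which proves Eq. (7).

**Supplementary note 3 | Construction of the maze and derivation of Eqs. (8) and (10).**

In this note $d=1$, and all unspecified constants are universal. We use two standard facts about simple random walks on graphs whose edges are unit resistors [23, Chaps. 9 and 10].

- A walk started at a vertex $\alpha$ reaches $\alpha'$ before returning to $\alpha$ with probability $1/[\deg(\alpha)R(\alpha,\alpha')]$, where $R$ is the effective resistance.
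- The effective resistance between any two sites of the torus $(\mathbb Z/L\mathbb Z)^3$ is bounded uniformly in $L$. By the commute time identity, this is the statement that its mean hitting times are $O(L^3)$.

*The rooms.* Start from the torus with $L\ge3$. Replace each site by a path of seven vertices. Six of them receive one lattice edge each, and the seventh is joined to a new leaf. The resulting graph has maximum degree three and $L^3$ leaves. Call one leaf the gate, and call the other $k:=L^3-1$ leaves ports.

Subdivide every edge into $m$ edges, where $m$ is a universal constant chosen below. Then attach one more leaf to each port $i$, called reader $i$. This completes a room.

A room has between $k$ and $O(k)$ edges. The resistance $R_i$ between the gate and reader $i$ is $O(1)$. To see this, take the unit electrical flow between the corresponding sites of the torus, and extend it along the inserted paths. The flow on an edge inside a site is at most one plus the sum of the absolute flows on its six lattice edges, and the extra one is needed only at the two terminal sites. The energy of the extended flow is therefore $O(1)$, and Thomson's principle bounds $R_i$ by this energy.

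*The dynamics.* Take two copies of the room, with gates $g_X$ and $g_Y$. Add two doors $\mathsf K$ and $\mathsf E$, which form the cycle

$$
g_X\to\mathsf K\to g_Y\to\mathsf E\to g_X.
$$

Give its edges weight $1+\delta$ in this direction and $1-\delta$ in the opposite direction. All other directed edges have weight one. At each vertex, the total incoming weight and the total outgoing weight both equal the degree. Let $W\asymp k$ be the sum of all degrees.

The walker $V_t$ rests with probability $1-\varepsilon$. Otherwise it moves along an edge chosen in proportion to its weight. Away from $\mathsf E$ it carries a tape $w\in\{0,\dots,q-1\}^k$. The tape is discarded on entering $\mathsf E$, and a fresh uniform tape is drawn on leaving $\mathsf E$. No other move changes it.

The hidden state consists of the position and the tape. This chain is irreducible and has at most $Wq^k$ states. Its stationary distribution is

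$$
\pi(\alpha,w)=\frac{\deg(\alpha)}{Wq^k}\quad(\alpha\ne\mathsf E),\qquad\pi(\mathsf E)=\frac2W.
$$

Indeed, with this distribution the flux of every allowed move is $\varepsilon q^{-k}/W$ times the weight of its edge, and these fluxes balance at every state. The same formula shows that time reversal replaces $\delta$ by $-\delta$. Each of the four cycle edges carries total net flux $2\varepsilon\delta/W$, which gives the expression for $\sigma$ in Eq. (10).

*The observations.* Reader $i$ emits $(X,Y)=(w_i,1)$ in the $X$-room and $(1,w_i)$ in the $Y$-room. Every other vertex emits a fixed label in $\{0,1\}^2$. The door $\mathsf K$ has label $(0,1)$ and the door $\mathsf E$ has label $(1,1)$. The inner neighbor of a gate or port is its neighbor on the subdivided edge. We prescribe the following labels.

| | gate | inner neighbor of gate | port | inner neighbor of port |
|---|---|---|---|---|
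| $X$-room | $(0,0)$ | $(1,0)$ | $(1,0)$ | $(0,0)$ |
| $Y$-room | $(1,0)$ | $(0,0)$ | $(0,1)$ | $(0,0)$ |

For each remaining vertex that was present before the subdivision, give distinct labels to that vertex and its at most three neighbors.

The first two and the last two labels on each subdivided edge are now fixed. We fill in the others so that any three consecutive labels are distinct. This amounts to finding a non-backtracking walk on the complete graph with four vertices, with prescribed first and last steps. The non-backtracking walk on its directed edges is irreducible, because the sequence $1,2,3,1,4,2,1$ reverses an edge. It is aperiodic, because it has cycles of lengths three and four. One sufficiently large $m$ therefore works for all prescribed ends.

With these labels, a vertex and its neighbors always have pairwise disjoint sets of possible outputs. Hence $V_1$ and $Z_1^t$ determine the whole path $V_1^t$. Condition (6) holds because the output changes only when the walker moves.

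*Reduction to unread cells.* Conditioning on $V_1$ changes $\sum_{t\le n}H(Y_t\mid Z_1^{t-1})$ by

$$
\sum_{t\le n}I(V_1;Y_t\mid Z_1^{t-1})\le I(V_1;Z_1^n)\le H(V_1).
$$

So we may condition on $V_1$ when computing rates.

Call cell $i$ *read* if the walker has visited reader $i$, in either room, since its last visit to $\mathsf E$. Once the walker has visited $\mathsf E$, the data $(V_1,Z_1^t)$ reveal exactly the read cells of the current tape. The motion does not depend on the tape, so the unread cells remain independent and uniform.

Let $h_\alpha$ be the conditional entropy of $Y_{t+1}$ given $V_t=\alpha$ and the tape, averaged over tapes. It does not depend on $\delta$, because both doors have $Y=1$ and both gates have $Y=0$.

Ignorance of the unread cells affects the law of $Y_{t+1}$ only when the walker stands at a port of the $Y$-room whose cell is unread. There, $Y_{t+1}$ equals $1$, $0$ or $w_i$, with probabilities $1-\varepsilon$, $\varepsilon/2$ and $\varepsilon/2$. Its entropy exceeds $h_\alpha$ by $\kappa$, the mutual information between $w_i$ and $Y_{t+1}$ in this channel.

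Let $\mu_\delta$ be the stationary probability of standing at such a port. The probability of not yet having visited $\mathsf E$ tends to zero, so

$$
\lim_{t\to\infty}H(Y_{t+1}\mid V_1,Z_1^t)=\sum_\alpha\frac{\deg(\alpha)}{W}h_\alpha+\kappa\mu_\delta.
$$

Applying this to both directions of time and using Eq. (3), we find

$$
T-B=\kappa\,(\mu_{-\delta}-\mu_\delta). \tag{S12}
$$

To bound $\kappa$, write it as the average relative entropy between the posterior and the prior of $w_i$.

- For $q\ge3$, the event $Y_{t+1}\ge2$ has probability at least $\varepsilon/6$ and reveals $w_i$. Thus $\kappa\ge(\varepsilon/6)\ln q$.
- For $q=2$, the event $Y_{t+1}=0$ has probability $3\varepsilon/4$ and gives the posterior $(2/3,1/3)$. Thus $\kappa\ge\frac{3\varepsilon}4\big(\frac23\ln\frac43+\frac13\ln\frac23\big)>0.042\,\varepsilon$.

In both cases $\kappa\ge(\varepsilon\ln q)/17$.

*Calculation of $\mu_\delta$.* A visit to a room lasts from an entry through a door until the next arrival at a door. Each departure from the gate ends the visit with probability $2/3$. With probability $1/(3R_i)$, it instead leads to reader $i$ before returning to the gate. A visit therefore reaches reader $i$ with probability

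$$
p_i=\frac1{1+2R_i}.
$$

This probability is the same in both rooms, does not depend on $\delta$, and is bounded below by a universal constant. Given the room, the path during a visit, the exit door and the history before the visit are independent.

Put $a:=(1+\delta)/2$ and $b:=(1-\delta)/2$. Let $\beta_i$ be the stationary probability that cell $i$ is read, given an arrival at $\mathsf K$. The direction in which the walker leaves $\mathsf K$ is independent of the past.

A fraction $a$ of the entries into the $Y$-room come from $\mathsf K$, and the others bring a fresh tape. For the $X$-room this fraction is $b$. So cell $i$ is already read on entry with probability $a\beta_i$ for the $Y$-room, and $b\beta_i$ for the $X$-room. Of the arrivals at $\mathsf K$, a fraction $a$ come from the $X$-room and a fraction $b$ from the $Y$-room. Hence

$$
\beta_i=p_i+(1-p_i)(a\cdot b\beta_i+b\cdot a\beta_i),
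\qquad\text{that is,}\qquad
\beta_i=\frac{p_i}{1-2ab(1-p_i)}. \tag{S13}
$$

We now count in two ways the steps at which an unread cell is displayed in the $Y$-room. They occur at rate $(\varepsilon/2)\mu_\delta$. On the other hand, the room is entered at rate $2\varepsilon/W$, and one visit contains on average $\sum_ip_i(1-a\beta_i)$ such steps. Thus

$$
\mu_\delta=\frac4W\sum_{i=1}^kp_i(1-a\beta_i).
$$

Since $\beta_i$ is even in $\delta$, Eq. (S12) becomes $T-B=(4\kappa\delta/W)\sum_ip_i\beta_i$. With (S13), this proves Eq. (10).

The same calculation applies to the direction $Y\to X$, with $b\beta_i$ in place of $a\beta_i$. The only other change is that $h_\alpha$ may now depend on $\delta$ at the four cycle vertices. These have total probability $10/W$, and there $h_\alpha\le\ln2$. So $T_{Y\to X}-B_{Y\to X}=-(T-B)+O(1/k)$, as stated under Causality.

*Choice of parameters.* For $0<\delta\le1/2$ we have $\ln[(1+\delta)/(1-\delta)]\le3\delta$. Equation (10) and the bounds on $W$, $p_i$ and $\kappa$ then give universal constants $c_1,C_1>0$ such that

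$$
\sigma\le\frac{24\,\varepsilon\delta^2}{k},\qquad T-B\ge c_1\varepsilon\delta\ln q,\qquad Wq^k\le q^{C_1k}.
$$

Let $C_0:=26\,C_1$ and $N\ge q^{C_0}$. Choose the largest $L\ge3$ for which $k=L^3-1$ satisfies $q^{C_1k}\le N$. Consecutive values of $k$ differ by a factor less than three, so $k\ge\ln N/(3C_1\ln q)$. Finally, choose

$$
\delta:=\min\Big\{\frac12,\;\sqrt{\frac{\sigma_0k}{24\,\varepsilon}}\Big\}.
$$

The chain has at most $N$ states and $\sigma\le\sigma_0$, and the bound $T-B\ge c_1\varepsilon\delta\ln q$ gives Eq. (8). Equation (9) follows from Eqs. (7) and (8), because $\ln(8q)\le4\ln q$ and $\ln(16N)\le5\ln N$.

**Supplementary note 4 | The prefactor in inequality (5).**

Let $S=(X,Y)$ be uniform on $\{0,\dots,q-1\}^2$, so that $N=q^2$, and let $d=1$. At each step, draw a fresh uniform symbol $U$. Move from $(x,y)$ to $(U,x)$ with probability $a=(1+\delta)/2$, and to $(y,U)$ with probability $b=(1-\delta)/2$.

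Time reversal exchanges $a$ and $b$, and the log-sum inequality gives $\sigma\le\delta\ln[(1+\delta)/(1-\delta)]$. The entropy $H(Y_{t+1}\mid S_t)$ is at most $b\ln q+\ln2$, while its time-reversed counterpart is at least $a\ln q$. Hence $T-B\ge\delta\ln q-\ln2$, and

$$
\liminf_{q\to\infty}\frac{(T-B)^2}{\sigma\ln(4q)\ln(16N)}\ge\frac{\delta}{2\ln[(1+\delta)/(1-\delta)]}.
$$

The right-hand side tends to $1/4$ as $\delta\to0$. The right-hand side of Eq. (5) therefore cannot be multiplied by any universal constant smaller than $1/4$.
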